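\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sparse Autoregressive Estimation without Sampling Requirements or Stability Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a stationary autoregressive process of order $p$, with sub-Gaussian innovations and parameters $\|\theta\|_1<1$, from $n+p$ consecutive samples. Kazemipour et al.\ proved that the LASSO attains the error $\sqrt{s\log p/n}$ at sparsity $s$ once $n\gtrsim s\sqrt{p\log p}$, with constants that depend on the stability margin $1-\|\theta\|_1$. We construct a linear programming estimator that, with high probability, recovers every coordinate to within $\min\{|\theta_j|,C\sqrt{\log(n+p)/n}\}$. No relation among $n$, $p$ and $s$ is assumed, and $C$ depends on neither the margin, the variance of the process, nor its mixing time. The resulting $\ell_2$ rate is minimax optimal over a wide range of sparsity levels. We also show that the LASSO misses this rate by a power of $n$ for a $3$-sparse process near a unit root, however it is tuned. For a fixed margin, we obtain a bound that does not involve $p$ at all.
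\end{abstract}

\section{Introduction}

Autoregressive (AR) models of large order are a standard description of time series with delayed or seasonal effects. Usually only a few lags matter, and one would like the length of the record to be governed by their number $s$ and not by the order $p$. Many such series are also highly persistent, with poles close to the unit circle. Early non-asymptotic results \cite{GZ,NR} need many more samples than lags, and keep the poles away from the circle.

Kazemipour, Miran, Pal, Babadi and Wu \cite{K} treated the regime $n\ll p$ under the assumption $\|\theta\|_1\le 1-\eta$. Let $\sigma_s(\theta)$ be the $\ell_1$ error of the best $s$-term approximation. Their Theorem 1 states that if
\begin{equation}\label{eq:oldn}
n>s\max\{d_0(\log p)^2,\ d_1(p\log p)^{1/2}\},
\end{equation}
then with probability $1-\mathcal O(n^{-d_4})$ the $\ell_1$-regularized least squares estimate (LASSO) satisfies
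\begin{equation}\label{eq:old}
\|\widehat\theta_{\ell_1}-\theta\|_2\le d_3\sqrt{\frac{s\log p}{n}}+\sqrt{d_3\sigma_s(\theta)}\,\Big(\frac{\log p}{n}\Big)^{1/4}.
\end{equation}
The constants depend on the spectral spread of the process. In particular, $d_1$ grows like $\eta^{-4}$.

Related work has sharper sampling conditions but a similar dependence on stability. For white noise, the restricted isometry bound of \cite{KMR} needs $n\gtrsim s\log^2 s\log^2p$. The LASSO analyses of \cite{BM,WW,WLT} have constants governed by the extremes of the spectral density or by measures of temporal dependence. Han, Lu and Liu \cite{HLL} obtain entrywise bounds from a linear program, with constants that involve the norm of the covariance matrix and the inverse stability gap. Least squares can be analyzed without mixing \cite{Sim}, but needs $n$ to exceed the dimension, and the adaptive LASSO has asymptotic guarantees at a unit root \cite{Kock}. Closest in spirit is the work of Kelner, Koehler, Meka and Moitra \cite{KKMM}, who learn attractive and walk-summable Gaussian graphical models without condition number bounds. They use independent Gaussian samples, whereas we have one sub-Gaussian trajectory.

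In this paper we remove both the sampling requirement and the stability margin, and we strengthen the conclusion to a coordinatewise bound. There are three contributions.

First, we give a polynomial-time estimator whose error in coordinate $j$ is at most $\min\{|\theta_j|,C\sqrt{\log(n+p)/n}\}$, uniformly over the open unit $\ell_1$ ball (Theorem \ref{thm:main}). This implies a bound of the form \eqref{eq:old} for all $s$ at once, without \eqref{eq:oldn} and with constants free of $\eta$. We know of no earlier bound for $n\ll p$ that is uniform over this ball. The proof uses no restricted eigenvalue condition, and it does not require the sample covariance to concentrate.

Second, for a fixed margin we show that the order $p$ can be removed from the error bound altogether (Theorem \ref{thm:free}).

Third, we prove a matching minimax lower bound (Proposition \ref{prop:minimax}), and we show that a change of estimator is necessary, because no tuning of the LASSO attains this rate uniformly in $\eta$ (Proposition \ref{prop:lasso}).

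Section \ref{sec:not} sets up the problem. Section \ref{sec:th} defines the estimators and states their guarantees. Section \ref{sec:app} examines the LASSO near a unit root, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Notations and Problem Formulation}\label{sec:not}

The letters $C,c$ denote positive absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $(x_t)_{t\in\mathbb Z}$ be the stationary solution of
\begin{equation}\label{eq:ar}
x_t=\sum_{j=1}^p\theta_jx_{t-j}+w_t,\qquad \eta:=1-\|\theta\|_1>0 .
\end{equation}
The innovations $w_t$ are i.i.d.\ with mean zero and variance $\sigma^2>0$, and $\E e^{uw_t}\le e^{\kappa^2u^2/2}$ for all real $u$. The estimator is given a valid $\kappa$, and we put $K=\kappa/\sigma\ge1$. For Gaussian innovations one can take $K=1$. As in \cite{K}, the data are $x_{1-p},\dots,x_n$. We assume $n\ge2$ and write $N=n+p$.

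Let $r_k=\E x_tx_{t+k}$ and $\mathbf R=(r_{i-j})_{i,j\le p}$. If $\theta_{(s)}$ keeps the $s$ largest entries of $\theta$ in absolute value, then
\[
\sigma_s(\theta)=\|\theta-\theta_{(s)}\|_1,\qquad \varsigma_s(\theta)=\|\theta-\theta_{(s)}\|_2 .
\]

Our main estimator works on the second half of the last $n$ time points. Put
\[
m=\lfloor n/2\rfloor,\qquad q=p+m,\qquad T=\{n-m+1,\dots,n\}.
\]
For $k\in\mathbb Z$ let $\x_k=(x_{t-k})_{t\in T}$ and $\w_k=(w_{t-k})_{t\in T}$. The vectors $\x_0,\dots,\x_q$ are observed, and we set $\X=[\x_1,\dots,\x_q]$. On $\mathbb R^T$ we use $\langle\mathbf u,\mathbf v\rangle_T=\mathbf u^\top\mathbf v/m$ and its norm $\|\cdot\|_T$. Vectors in $\mathbb R^p$ are padded with zeros to length $q$, so that $\x_0-\X\theta=\w_0$.

The goal is to estimate $\theta$ with an error bound that holds for every $n$ and $p$ and does not deteriorate as $\eta\to0$.

\section{Theoretical Results}\label{sec:th}

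\subsection{Estimation from a confidence polytope}

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and let
\[
\mathcal V=\{0,\pm e_1,\dots,\pm e_q\},\qquad \mathcal U=\{v-v':v,v'\in\mathcal V\}.
\]
A vector $\phi\in\mathbb R^p$ with $\|\phi\|_1\le1$ is the mean of a probability distribution $\pi^\phi$ on $\mathcal V$, which puts mass $\phi_j^\pm=\max\{\pm\phi_j,0\}$ on $\pm e_j$ and mass $1-\|\phi\|_1$ on $0$. Define the \emph{cost}
\begin{equation}\label{eq:D}
D(\phi)=\sum_{v\in\mathcal V}\pi^\phi_v\,\|\x_0-\X v\|_T .
\end{equation}
This function is piecewise linear. It is convex because $\|\x_0-\x_j\|_T+\|\x_0+\x_j\|_T\ge2\|\x_0\|_T$.

Fix $\delta\in(0,1)$ and put $L=4\log(3N/\delta)$ and $\lambda=\sqrt{2L/m}$. Let $\mathcal P$ be the polytope of all $\phi\in\mathbb R^p$ satisfying
\begin{gather}
\|\phi\|_1\le1,\qquad D(\phi)\le3\kappa,\label{eq:P1}\\
|\langle\X u,\x_0-\X\phi\rangle_T|\le\lambda\kappa\,(\|\X u\|_T+\kappa)\quad\text{for all }u\in\mathcal U.\label{eq:P2}
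\end{gather}
The estimator is defined coordinate by coordinate:
\begin{equation}\label{eq:est}
\widehat\theta_j=\text{the point of the interval }\{\phi_j:\phi\in\mathcal P\}\text{ closest to }0 .
\end{equation}
If $\mathcal P$ is empty we set $\widehat\theta=0$. Computing $\widehat\theta$ takes $2p$ linear programs with $\mathcal O(p)$ variables and $\mathcal O(N^2)$ constraints.

The constraints \eqref{eq:P2} are of the type used by the Dantzig selector \cite{CT} and by the confidence sets of \cite{GT}. Here they test the residual against all sums and differences of two lags. These can have a small norm even when each lag has a very large one. The cost \eqref{eq:D} resembles the penalty of $Q$-aggregation \cite{DRZ}, with distances in place of squared distances. The rule \eqref{eq:est} is Donoho's view of soft thresholding as the smallest point of a confidence set \cite{Don}.

\subsection{Estimation performance guarantees}

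The following theorem is our main result.

\begin{thm}\label{thm:main}
There are absolute constants $C,c>0$ such that for all $n\ge2$, $p\ge1$, $\delta\in(0,1)$ and $\|\theta\|_1<1$, the following holds with probability at least $1-\delta-C\exp(-cn^{1/6})$. The polytope $\mathcal P$ contains $\theta$, and for every $j\le p$ the estimate $\widehat\theta_j$ lies between $0$ and $\theta_j$ and satisfies
\begin{equation}\label{eq:main}
|\widehat\theta_j-\theta_j|\le\min\{|\theta_j|,\Lambda\},\qquad \Lambda:=CK^3\sqrt{\frac{\log((n+p)/\delta)}{n}} .
\end{equation}
\end{thm}

Bounding the $s$ largest coordinates by $\Lambda$, and using $\min\{|\theta_j|,\Lambda\}^2\le\min\{\theta_j^2,\Lambda|\theta_j|\}$ for the others, gives the following.

\begin{corollary}\label{cor}
On the same event, simultaneously for all $s$,
\[
\|\widehat\theta-\theta\|_2\le\sqrt s\,\Lambda+\min\big\{\varsigma_s(\theta),\sqrt{\Lambda\sigma_s(\theta)}\big\},\qquad
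\|\widehat\theta-\theta\|_1\le s\Lambda+\sigma_s(\theta).
\]
\end{corollary}

When a margin is known, a simpler polytope gives a bound that is free of $p$. Suppose $\eta\ge\eta_0$. Let $C_0$ be the absolute constant in \eqref{eq:HW} below, and put
\[
\widehat r_k=\frac1{N-k}\sum_{t=1-p}^{n-k}x_tx_{t+k},\qquad
\lambda_0=\sqrt{\frac{2\log(2n/\delta)}{n}},\qquad
\Delta=\frac{C_0\kappa^2}{\eta_0^2}(\lambda_0+\lambda_0^2).
\]
Let $\mathcal P'$ consist of all $\phi$ with $\|\phi\|_1\le1$ and $|\widehat r_k-\sum_j\phi_j\widehat r_{|k-j|}|\le2\Delta$ for $1\le k\le p$. Define $\widetilde\theta$ by \eqref{eq:est} with $\mathcal P'$ in place of $\mathcal P$.

\begin{thm}\label{thm:free}
If $\|\theta\|_1\le1-\eta_0$, then for all $n\ge2$ and $p\ge1$, with probability at least $1-\delta$,
\[
|\widetilde\theta_j-\theta_j|\le\min\Big\{|\theta_j|,\ \frac{CK^2}{\eta_0^2}\sqrt{\frac{\log(2n/\delta)}{n}}\Big\}\quad\text{for all }j\le p .
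\]
\end{thm}

\noindent\textit{\textbf{Remark 1.}} The analysis in \cite{K} is carried out for $n<p$. In that regime, take $\delta=n^{-d}$ with $d\ge1$ fixed. Then $\Lambda=\mathcal O(\sqrt{\log p/n})$ and the failure probability is $\mathcal O(n^{-d})$. Corollary \ref{cor} therefore gives the bound \eqref{eq:old} for $\widehat\theta$, without \eqref{eq:oldn} and with constants that depend only on $K$ and $d$. The margin may tend to zero at any speed. The estimator uses neither $\eta$ nor $s$.

\noindent\textit{\textbf{Remark 2.}} On the event of Theorem \ref{thm:main}, the estimate selects no false lag and selects every lag with $|\theta_j|>\Lambda$, with the correct sign. The fitted model is stable, since $\|\widehat\theta\|_1\le\|\theta\|_1<1$. The intervals in \eqref{eq:est} are simultaneous confidence intervals. The proof shows that all of them have length at most $2\Lambda$ with probability at least $1-\delta-Cp\exp(-cn^{1/6})$.

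\noindent\textit{\textbf{Remark 3.}} The proof of Theorem \ref{thm:main} has three ingredients. The first is that $D(\theta)$ stays bounded although $r_0$ does not. Concentration of $D(\theta)$ comes from an arithmetic property of the lags (Lemmas \ref{lem:dio} and \ref{lem:cost}). The second is a Hanson--Wright inequality in which the observed norm of a vector replaces its expected norm (Lemma \ref{lem:snhw}). The third is a test vector that isolates each coordinate, as in the debiased LASSO \cite{ZZ}. It is given by the Gohberg--Semencul formula \cite{GS}, and we show that it is a combination of the vectors $\X u$, $u\in\mathcal U$, of bounded total norm (Lemmas \ref{lem:inst} and \ref{lem:dec}).

\noindent\textit{\textbf{Remark 4.}} The polytope $\mathcal P'$ is the Yule--Walker constraint of \cite{HLL}, intersected with the unit $\ell_1$ ball. The order disappears from Theorem \ref{thm:free} because the record contains $N-k$ pairs at lag $k$. Only about $n$ of the autocovariances are as noisy as an average of $n$ terms.

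\subsection{Minimax optimality}

Let $\mathcal H_s$ be the set of $s$-sparse $\theta$ with $\|\theta\|_1<1$.

\begin{prop}\label{prop:minimax}
Let the innovations be standard Gaussian. Suppose that $C\le n\le p$ and
\[
1\le s\le\min\Big\{\sqrt{\frac{n}{\log p}},\ \frac{n^2}{p\log p}\Big\}.
\]
Then, with $\kappa=1$, $\delta=1/n$ and the infimum taken over all functions of $x_{1-p},\dots,x_n$,
\[
c\,\frac{s\log p}{n}\le\inf_{\check\theta}\sup_{\theta\in\mathcal H_s}\E\|\check\theta-\theta\|_2^2\le\sup_{\theta\in\mathcal H_s}\E\|\widehat\theta-\theta\|_2^2\le C\,\frac{s\log p}{n}.
\]
\end{prop}

\noindent\textit{\textbf{Remark 5.}} The lower bound uses only parameters with $\|\theta\|_1\le1/2$. So in this range the whole ball is no harder, up to an absolute constant, than its well-conditioned part. Proposition 1 of \cite{K} assumes $s\lesssim n/\sqrt{p\log p}$, and its proof conditions on the first $p$ samples. Our second restriction on $s$ is the square of that quantity, and our proof accounts for the information in those samples.

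\section{Application to a Process Near a Unit Root}\label{sec:app}

We now ask how much of Theorem \ref{thm:main} the LASSO can achieve. Put $\mathbf y=(x_t)_{1\le t\le n}$ and $\mathbf Z=(x_{t-j})_{1\le t\le n,\,1\le j\le p}$, and let
\begin{equation}\label{eq:lasso}
\widehat\theta_{\ell_1}\in\operatorname*{arg\,min}_{\|\phi\|_1\le B}\ \frac1n\|\mathbf y-\mathbf Z\phi\|_2^2+\gamma\|\phi\|_1 .
\end{equation}
Write $h=\widehat\theta_{\ell_1}-\theta$, $\widehat{\mathbf R}=\mathbf Z^\top\mathbf Z/n$ and $\zeta=\mathbf Z^\top(\mathbf y-\mathbf Z\theta)/n$.

For a fixed margin, the requirement \eqref{eq:oldn} can be dropped by a short argument. Suppose $\|\theta\|_1\le B\le1$ and $n\ge\log(N/\delta)$. By \eqref{eq:HW} and a union bound, with probability at least $1-\delta$ all entries of $\widehat{\mathbf R}-\mathbf R$ and $\zeta$ are at most $\Delta'=C\kappa^2\eta^{-2}\sqrt{\log(N/\delta)/n}$ in absolute value. Since $\|h\|_1\le2$ and $\mathbf R\succeq\sigma^2I/4$, we have $h^\top\widehat{\mathbf R}h\ge\sigma^2\|h\|_2^2/4-2\Delta'\|h\|_1$. With $\gamma=4\Delta'$, comparing the objective at $\widehat\theta_{\ell_1}$ and $\theta$ gives
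\[
\frac{\sigma^2}4\|h\|_2^2\le4\Delta'\big(\|h\|_1+\|\theta\|_1-\|\widehat\theta_{\ell_1}\|_1\big)\le8\Delta'\big(\sqrt s\,\|h\|_2+\sigma_s(\theta)\big).
\]
This yields a bound of the form \eqref{eq:old}, with constants that depend on $\eta$. The next result shows that such a dependence is unavoidable for the LASSO.

\begin{prop}\label{prop:lasso}
Let the innovations be standard Gaussian, and let $p=n$, $\eta=n^{-1/4}$ and
\[
\theta=(1-3\eta,\,-\eta,\,\eta,\,0,\dots,0).
\]
With probability tending to one as $n\to\infty$, every solution of \eqref{eq:lasso}, for every $\gamma\ge0$ and every $B\in(0,\infty]$, satisfies $\|\widehat\theta_{\ell_1}-\theta\|_2\ge n^{-2/5}$.
\end{prop}

The statement covers data-driven and oracle choices of $\gamma$ and $B$. For the same process, Corollary \ref{cor} gives $\|\widehat\theta-\theta\|_2\le C\sqrt{\log n/n}$ with probability tending to one.

\section{Conclusions}\label{sec:conc}

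Under the condition $\|\theta\|_1<1$, AR parameters can be estimated coordinatewise, in polynomial time, with no sampling requirement and no stability margin. The LASSO does not have this property. We have not optimized the constants or the exponent $1/6$, and our results do not cover stable processes with $\|\theta\|_1\ge1$. It remains open whether one estimator can be free of both $\eta$, as in Theorem \ref{thm:main}, and $p$, as in Theorem \ref{thm:free}.

\appendices

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:free}}

\subsection{Preliminaries}

Let $\xi=(w_t/\sigma)_{t\in\mathbb Z}$. We use three published inequalities. They extend from matrices to finite-rank operators $A$ on $\ell_2(\mathbb Z)$ by truncation. By Theorems 1.1 and 2.1 of \cite{RV}, there is an absolute constant $C_0\ge1$ such that each of
\begin{align}
|\xi^\top A\xi-\tr A|&\le C_0K^2(\sqrt t\,\|A\|_F+t\|A\|),\label{eq:HW}\\
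\big|\|A\xi\|_2-\|A\|_F\big|&\le C_0K^2\sqrt t\,\|A\|\label{eq:norm}
\end{align}
holds with probability at least $1-2e^{-t}$. By the main theorem of \cite{HKZ}, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:HKZ}
\|Aw\|_2\le\kappa(\|A\|_F+\sqrt{2t}\,\|A\|).
\end{equation}

Put $a_0=1$ and $a_l=-\theta_l$ for $1\le l\le p$, so that $\sum_l|a_l|\le2$. Sums involving $a_l$ range over $0\le l\le p$, and $\theta_l=0$ for $l>p$. Let $a(z)=\sum_la_lz^l$ and $1/a(z)=\sum_i\psi_iz^i$, with $\psi_i=0$ for $i<0$. Then $x_t=\sum_i\psi_iw_{t-i}$. Let $\epsilon_l\in\{\pm1\}$ be the sign of $\theta_l$, with $\epsilon_l=1$ if $l=0$ or $\theta_l=0$. Define
\[
\alpha_k=1-\sum_{1\le l\le k}|\theta_l|,\qquad \Psi=\sum_{0\le i<m}|\psi_i| .
\]
Integrals are taken over the unit circle with respect to normalized arc length. For a function $F$ on the circle, $\mathcal T_m(F)$ is the $m\times m$ Toeplitz matrix with symbol $F$.

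\begin{lemma}\label{lem:ren}
We have $|\psi_i|\le1$ for all $i$, and $\alpha_k\Psi\le\lceil m/k\rceil$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $\bar\psi_i\ge|\psi_i|$ be the coefficients of $1/(1-\sum_l|\theta_l|z^l)$. Since $\sum_k\alpha_kz^k=(1-\sum_l|\theta_l|z^l)/(1-z)$, we have the renewal identity $\sum_{i=0}^t\bar\psi_i\alpha_{t-i}=1$ for all $t\ge0$. The sequence $\alpha_k$ is positive and nonincreasing, and $\alpha_0=1$. Hence $\bar\psi_t\le1$, and any $k$ consecutive terms of $\bar\psi$ sum to at most $1/\alpha_k$.
\end{proof}

\subsection{The cost of the true parameter}

Put $\pi_0=\eta$ and $f_0=1$, and for $1\le l\le p$ put $\pi_l=|\theta_l|$ and $f_l(z)=1-\epsilon_lz^l$. Then $\sum_l\pi_l=1$ and $a=\sum_l\pi_lf_l$. On the unit circle $|f_l|^2\le2\re f_l$, and therefore
\begin{equation}\label{eq:energy}
\sum_l\pi_l|f_l|^2\le2\re a,\qquad\text{that is,}\qquad\sum_l\pi_l\frac{|f_l|^2}{|a|^2}\le\mu:=2\re\frac1a .
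\end{equation}
The Fourier expansion of $\mu$ shows that $\int\mu=2$ and $\|\mathcal T_m(\mu)\|\le2\Psi$.

The next lemma limits the cancellation in the sum $\sum_l\pi_lf_l$.

\begin{lemma}\label{lem:dio}
For every integer $M\ge1$, on the unit circle,
\[
\frac{(\sum_l\pi_l|f_l|)^2}{|a|^2}\le128M^2+18\alpha_M\mu .
\]
\end{lemma}

\begin{proof}
Fix $z=e^{i\omega}$ and split $\sum_l\pi_l|f_l|=S_1+S_2+S_3$ as follows. The sum $S_1$ is over $l=0$ and $l>M$. The sum $S_2$ is over $1\le l\le M$ with $|f_l|\ge1/M$. The sum $S_3$ is over the remaining set $I$.

The indices in $S_1$ have total mass $\alpha_M$, so Cauchy--Schwarz and \eqref{eq:energy} give $S_1\le\sqrt{2\alpha_M\re a}$. Also $S_2\le M\sum_l\pi_l|f_l|^2\le2M|a|$.

For $l\in I$ write $\epsilon_lz^l=e^{i\varphi_l}$ with $|\varphi_l|\le\pi$. From $|f_l|=2|\sin(\varphi_l/2)|<1/M$ we get $|\varphi_l|<\pi/(2M)$ and $|\operatorname{Im}f_l|=|f_l|\cos(\varphi_l/2)\ge|f_l|/2$. Moreover $\varphi_l\equiv l\omega\pmod\pi$. So for $k,l\in I$, the number $k\varphi_l-l\varphi_k$ is a multiple of $\pi$ of absolute value less than $\pi$, and it must vanish. Thus all the $\varphi_l$, $l\in I$, have the same sign, and
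\[
S_3\le2\Big|\operatorname{Im}\sum_{l\in I}\pi_lf_l\Big|\le2(|a|+S_1+S_2).
\]
Altogether $S_1+S_2+S_3\le8M|a|+3\sqrt{2\alpha_M\re a}$. Squaring proves the claim.
\end{proof}

For a vector of shifts $\tau=(\tau_0,\dots,\tau_p)\in\mathbb Z^{p+1}$, define
\[
D_\tau=\eta\|\x_{\tau_0}\|_T+\sum_{l=1}^p|\theta_l|\,\|\x_{\tau_l}-\epsilon_l\x_{\tau_l+l}\|_T .
\]
The choice $\tau=0$ gives $D(\theta)$.

\begin{lemma}\label{lem:cost}
If $\overline D$ is a fixed convex combination of variables $D_\tau$, then $\PP(\overline D>3\kappa)\le2\exp(-cm^{1/6})$.
\end{lemma}

\begin{proof}
Write $D_\tau=\sum_l\pi_l\|\mathbf d_l\|_T$, where $\mathbf d_l$ is the restriction to $T$ of the output of the filter $z^{\tau_l}f_l/a$ driven by $w$. Discard the indices with $\pi_l=0$. Let $H=\lceil m^{1/6}\rceil$. Put $\nu_l=\pi_l+1/H$ for $1\le l\le H$, and $\nu_l=\pi_l/\alpha_H$ for all other $l$. Then $\sum_l\nu_l\le3$, and the numbers $\beta_l=\pi_l^2/\nu_l$ satisfy
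\[
\beta_l\le\pi_l,\qquad\beta_l\le H\pi_l^2+\alpha_H\pi_l .
\]
By Cauchy--Schwarz, $D_\tau^2\le3\sum_l\beta_l\|\mathbf d_l\|_T^2=3\|Aw\|_2^2$, where $Aw$ stacks the vectors $\sqrt{\beta_l/m}\,\mathbf d_l$.

Let $F=\sum_l\beta_l|f_l|^2/|a|^2$. By \eqref{eq:energy}, $\|A\|_F^2=\int F\le2$. By \eqref{eq:energy} and Lemma \ref{lem:dio} with $M=H^2$,
\[
F\le128H^5+(18H\alpha_{H^2}+\alpha_H)\mu .
\]
Lemma \ref{lem:ren} now gives
\[
\|\mathcal T_m(F)\|\le128H^5+36H\lceil m/H^2\rceil+2\lceil m/H\rceil\le Cm^{5/6}.
\]
For a stacked vector $\mathbf v=(\mathbf v_l)$, let $V_l(z)=\sum_{t\in T}v_{l,t}z^{-t}$. By Parseval's identity and Cauchy--Schwarz,
\[
\|A^\top\mathbf v\|_2^2=\frac1m\int\Big|\sum_l\sqrt{\beta_l}\,z^{\tau_l}\frac{f_l}{a}V_l\Big|^2\le\frac1m\sum_l\int F|V_l|^2\le\frac{\|\mathcal T_m(F)\|}{m}\|\mathbf v\|_2^2 .
\]
Hence $\|A\|^2\le C_1m^{-1/6}$ for an absolute constant $C_1$.

By \eqref{eq:HKZ}, $\PP\big(D_\tau/\kappa>\sqrt6+\sqrt{6C_1tm^{-1/6}}\big)\le e^{-t}$ for all $t>0$. It follows that the convex function
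\[
\Phi(y)=\exp\big(m^{1/6}(y/\kappa-\sqrt6)_+^2/(12C_1)\big)
\]
satisfies $\E\Phi(D_\tau)\le2$ for every $\tau$. By convexity $\E\Phi(\overline D)\le2$. Markov's inequality completes the proof, since $3>\sqrt6$.
\end{proof}

\subsection{Self-normalized concentration}

The first bound uses the exponential supermartingale and discretization that are standard for self-normalized sums \cite{PKL}. Conditioning on the past keeps the variance of the process out of the logarithm.

\begin{lemma}\label{lem:mart}
With probability at least $1-25N^4e^{-L}-e^{-m/2}$,
\begin{equation}\label{eq:mart}
|\langle\w_{-i},\X u\rangle_T|\le\lambda\kappa(\|\X u\|_T+\kappa)\quad\text{for all }u\in\mathcal U,\ 0\le i<p .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be the $\sigma$-field generated by the innovations up to time $t$, and let $\mathcal G=\mathcal F_{n-m}$. By \eqref{eq:HKZ}, $\|\w_0\|_T\le2\kappa$ outside an event of probability $e^{-m/2}$.

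Fix $u$ and $i$. The vector $\X u-\E[\X u\mid\mathcal G]$ is the image of $\w_0$ under an $m\times m$ matrix whose entries are at most $2$ in absolute value, by Lemma \ref{lem:ren}. So if $\|\w_0\|_T\le2\kappa$, then $\|\X u\|_T$ is within $4m\kappa$ of $\rho=\|\E[\X u\mid\mathcal G]\|_T$. In that case the $\mathcal G$-measurable grid
\[
\{\rho+k\kappa:k\in\mathbb Z,\ |k|\le4m+1\}\cap(0,\infty)
\]
contains a point $y$ with $\|\X u\|_T<y\le\|\X u\|_T+\kappa$.

For any grid point $y$ put $\beta=\lambda/(\kappa y)$. The entry $(\X u)_t$ is $\mathcal F_{t+i-1}$-measurable, and $w_{t+i}$ is independent of $\mathcal F_{t+i-1}$. Successive conditioning gives
\[
\E\exp\big(\beta m\langle\w_{-i},\X u\rangle_T-\tfrac12\beta^2\kappa^2m\|\X u\|_T^2\big)\le1 .
\]
Thus the exponent is at most $L$ with probability at least $1-e^{-L}$. If also $\|\X u\|_T<y$, then $\beta m\langle\w_{-i},\X u\rangle_T\le2L=\lambda^2m$, which means $\langle\w_{-i},\X u\rangle_T\le\lambda\kappa y$.

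We take a union bound over $u$, $i$ and the grid. There are at most $9q^2\cdot p\cdot11m\le25N^4$ choices. The two-sided bound follows because $\mathcal U=-\mathcal U$.
\end{proof}

The second bound needs no martingale structure.

\begin{lemma}\label{lem:snhw}
Let $\mathbf g=G\xi$ and $\mathbf u=U\xi$, where $G,U:\ell_2(\mathbb Z)\to\mathbb R^m$ are bounded linear maps. For $L\ge1$, with probability at least $1-8e^{-L}$,
\[
|\mathbf g^\top\mathbf u-\E\,\mathbf g^\top\mathbf u|\le CK^2\sqrt L\,\|G\|\,\|\mathbf u\|_2+CK^4L\,\|UG^\top\| .
\]
\end{lemma}

\begin{proof}
Let $r=\lceil4C_0^2K^4L\rceil$, so that $C_0K^2\sqrt L\le\sqrt r/2$ and $L\le r$. Let $P$ and $Q$ be the projections onto the top $\min\{r,\operatorname{rank}U\}$ left and right singular vectors of $U$. Put $V=(I-P)U$. Then
\[
\mathbf g^\top\mathbf u-\E\,\mathbf g^\top\mathbf u=(P\mathbf g)^\top\mathbf u-\tr(PUG^\top)+\big(\xi^\top G^\top V\xi-\tr(G^\top V)\big).
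\]
We apply \eqref{eq:HW} once and \eqref{eq:norm} three times, each with $t=L$.

First, $\|P\mathbf g\|_2\le2\sqrt r\|G\|$, so the first term is at most $2\sqrt r\|G\|\|\mathbf u\|_2$ in absolute value. The second term is at most $r\|UG^\top\|$ in absolute value. The third term vanishes if $\operatorname{rank}U\le r$.

Otherwise let $s_r$ be the $r$th singular value of $U$, so that $\|V\|\le s_r$. We have $\|Q\xi\|_2\ge\sqrt r/2$, and hence
\[
\|\mathbf u\|_2\ge s_r\|Q\xi\|_2\ge s_r\sqrt r/2 .
\]
Next, $\|V\|_F\le\|V\xi\|_2+s_r\sqrt r/2\le2\|\mathbf u\|_2$. Finally, \eqref{eq:HW} bounds the third term in absolute value by
\[
\tfrac12\sqrt r\,\|G\|\big(\|V\|_F+\sqrt L\,s_r\big)\le2\sqrt r\,\|G\|\,\|\mathbf u\|_2 .\qedhere
\]
\end{proof}

\subsection{Test vectors for individual coordinates}

Let $b_t=\sum_ka_kx_{t+k}$ be the backward residual, and let $\mathbf b_i=(b_{t-i})_{t\in T}$. The filter that maps $w$ to $b$ has modulus one, so the $b_t$ are uncorrelated with variance $\sigma^2$. They need not be independent. Since $r_k=r_{-k}$,
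\begin{equation}\label{eq:b}
\E\,b_tx_{t'}=\E\,w_{t'}x_t=\sigma^2\psi_{t-t'} .
\end{equation}
For $1\le j\le p$ define
\begin{equation}\label{eq:z}
\mathbf g_j=\sum_{l\le q-j}a_l\mathbf b_{j+l},\qquad\mathbf z_j=\mathbf g_j-\sum_{k\ge j}a_k\w_{j-k}.
\end{equation}
Expanding $b$ and $w$ in terms of $x$ gives
\begin{equation}\label{eq:z2}
\mathbf z_j=\sum_{k,l}\chi_{kl}\,a_ka_l\,\x_{j-k+l},\qquad\chi_{kl}=\mathbf 1\{l\le q-j\}-\mathbf 1\{k\ge j\}.
\end{equation}
Only lags in $\{1,\dots,q\}$ occur in \eqref{eq:z2}. Indeed, if $\chi_{kl}=1$, then $k<j$ and $l\le q-j$, so $1\le j-k+l\le q$. If $\chi_{kl}=-1$, then $k\ge j$ and $l>q-j$, so $0\le q-k<j-k+l\le p$.

By \eqref{eq:b} and the identity $\sum_la_l\psi_{i-l}=\mathbf 1\{i=0\}$, for all $i\in\mathbb Z$ and $t\in T$,
\begin{equation}\label{eq:Gamma}
\E\,(\mathbf g_j)_t\,x_{t-i}=\sigma^2\Gamma(i),\qquad\Gamma(i)=\mathbf 1\{i=j\}+\sum_{l>q-j}\theta_l\psi_{i-j-l}.
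\end{equation}
The last sum vanishes for $i\le q$.

\begin{lemma}\label{lem:inst}
Suppose $K\lambda\le1$. There is an event of probability at least $1-24N^4e^{-L}$ on which \eqref{eq:mart} implies
\begin{equation}\label{eq:inst}
|\langle\mathbf z_j,\X u\rangle_T-\sigma^2u_j|\le CK\kappa\lambda(\|\X u\|_T+\kappa)\quad\text{for all }j\le p,\ u\in\mathcal U .
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathbf g_j=G\xi$ and $\X u=U\xi$. Each $\mathbf b_i$ has covariance $\sigma^2I$, so $\|G\|\le2\sigma$. By \eqref{eq:Gamma}, $\E\langle\mathbf g_j,\X u\rangle_T=\sigma^2u_j$.

For $1\le i\le q$, the matrix $\E\,\mathbf g_j\x_i^\top$ is Toeplitz with entries $\sigma^2\Gamma(i+t-t')$, and all these arguments are less than $q+m$. In \eqref{eq:Gamma}, such arguments involve only $\psi_{i'}$ with $i'<m$. They also involve only $\theta_l$ with $l>q-j\ge m$. By Lemma \ref{lem:ren},
\[
\|\E\,\mathbf g_j\x_i^\top\|\le\sigma^2\sum_{i'<q+m}|\Gamma(i')|\le\sigma^2(1+\alpha_m\Psi)\le2\sigma^2 .
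\]
Since $\|u\|_1\le2$, we get $\|UG^\top\|\le4\sigma^2$. Lemma \ref{lem:snhw} gives
\[
|\langle\mathbf g_j,\X u\rangle_T-\sigma^2u_j|\le CK^2\sigma\lambda\|\X u\|_T+CK^4\sigma^2\lambda^2\le CK\kappa\lambda(\|\X u\|_T+\kappa).
\]
The union bound over $j$ and $u$ costs $72pq^2e^{-L}\le24N^4e^{-L}$. The remaining part of $\mathbf z_j$ in \eqref{eq:z} is controlled by \eqref{eq:mart}, because $\sum_{k\ge j}|a_k|\le1$.
\end{proof}

\begin{lemma}\label{lem:dec}
For each $j\le p$ there are deterministic coefficients $\omega_u$, $u\in\mathcal U$, such that $\mathbf z_j=\sum_u\omega_u\X u$ and $\sum_u|\omega_u|\le6$. Moreover, $W_j:=\sum_u|\omega_u|\,\|\X u\|_T$ satisfies
\[
\PP(W_j>12\kappa)\le2\exp(-cm^{1/6}).
\]
\end{lemma}

\begin{proof}
Let $\bar a_k=\epsilon_ka_k$. Then $\bar a_0=1$, $\bar a_k=-|\theta_k|$ for $k\ge1$, and $\sum_k\bar a_k=\eta$. By \eqref{eq:z2},
\[
\mathbf z_j=\sum_{k,l}\chi_{kl}\bar a_k\bar a_l\,(\epsilon_k\epsilon_l\x_{j-k+l}-\x_j)+\bar\chi\,\x_j,
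\]
where
\[
\bar\chi=\sum_{k,l}\chi_{kl}\bar a_k\bar a_l=\eta\Big(\sum_{l\le q-j}\bar a_l-\sum_{k\ge j}\bar a_k\Big)\in[0,2\eta].
\]
Every vector with a nonzero coefficient here has the form $\X u$ with $u\in\mathcal U$. The absolute coefficients sum to at most $4+2\eta\le6$.

By the triangle inequality,
\[
\|\epsilon_k\epsilon_l\x_{j-k+l}-\x_j\|_T\le\|\x_{j-k}-\epsilon_l\x_{j-k+l}\|_T+\|\x_{j-k}-\epsilon_k\x_j\|_T .
\]
The first term vanishes for $l=0$ and the second for $k=0$. Multiplying by $|a_k||a_l|$, summing, and adding $2\eta\|\x_j\|_T$ gives
\[
W_j\le\sum_k|a_k|\,D_{(j-k,\dots,j-k)}+2D_{(j,\,j-1,\,\dots,\,j-p)} .
\]
The weights on the right sum to at most $4$, so Lemma \ref{lem:cost} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $J=\{j:|\theta_j|>m^{-1/2}\}$. Since $\|\theta\|_1<1$, we have $|J|\le\sqrt m$. Consider the event on which
\begin{itemize}
\item the bound \eqref{eq:mart} holds;
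\item the bound \eqref{eq:inst} holds, provided $K\lambda\le1$;
\item $D(\theta)\le3\kappa$, and $W_j\le12\kappa$ for all $j\in J$.
\end{itemize}
By Lemmas \ref{lem:cost}, \ref{lem:mart}, \ref{lem:inst} and \ref{lem:dec}, its complement has probability at most
\[
49N^4e^{-L}+e^{-m/2}+2(1+\sqrt m)e^{-cm^{1/6}}\le\delta+Ce^{-cn^{1/6}} .
\]
We work on this event.

The case $i=0$ of \eqref{eq:mart} is the constraint \eqref{eq:P2} for $\phi=\theta$, so $\theta\in\mathcal P$. By \eqref{eq:est}, each $\widehat\theta_j$ then lies between $0$ and $\theta_j$, and $|\widehat\theta_j-\theta_j|\le|\theta_j|$. Since $m^{-1/2}\le\lambda\le C\sqrt{\log(N/\delta)/n}$, this proves \eqref{eq:main} for $j\notin J$. It also proves \eqref{eq:main} for all $j$ if $K\lambda>1$.

Now suppose $K\lambda\le1$. Fix $j\in J$ and any $\phi\in\mathcal P$, and let $h=\phi-\theta$. Subtracting the constraints \eqref{eq:P2} for $\theta$ and $\phi$ gives $|\langle\X u,\X h\rangle_T|\le2\lambda\kappa(\|\X u\|_T+\kappa)$ for all $u\in\mathcal U$. By Lemma \ref{lem:dec},
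\begin{equation}\label{eq:one}
|\langle\mathbf z_j,\X h\rangle_T|\le2\lambda\kappa(W_j+6\kappa)\le36\lambda\kappa^2 .
\end{equation}
On the other hand, $h=\sum_{v,v'}\pi^\phi_v\pi^\theta_{v'}(v-v')$ is a convex combination of elements of $\mathcal U$, and by the triangle inequality
\[
\sum_{v,v'}\pi^\phi_v\pi^\theta_{v'}\|\X(v-v')\|_T\le D(\phi)+D(\theta)\le6\kappa .
\]
Averaging \eqref{eq:inst} with these weights gives
\begin{equation}\label{eq:two}
|\langle\mathbf z_j,\X h\rangle_T-\sigma^2h_j|\le CK\kappa^2\lambda .
\end{equation}
Together, \eqref{eq:one} and \eqref{eq:two} give $|\phi_j-\theta_j|\le CK^3\lambda$ for every $\phi\in\mathcal P$. Since $\widehat\theta_j=\phi_j$ for some $\phi\in\mathcal P$, the theorem follows. Replacing $J$ by $\{1,\dots,p\}$ gives the statement on interval lengths in Remark 2. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:free}}

The identities \eqref{eq:z}--\eqref{eq:Gamma} remain valid with $q$ replaced by $p$. They then give $(\mathbf z_j)_t=\sum_{i=1}^p\Omega_{ji}x_{t-i}$ with $\sum_i|\Omega_{ji}|\le4$. Future innovations are uncorrelated with past samples, so they also give $\E(\mathbf z_j)_tx_{t-i}=\sigma^2\mathbf 1\{i=j\}$ for $1\le i\le p$. Thus $\Omega\mathbf R=\sigma^2I$, and
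\begin{equation}\label{eq:GS}
\|h\|_\infty\le4\sigma^{-2}\|\mathbf Rh\|_\infty\quad\text{for all }h\in\mathbb R^p .
\end{equation}

Fix $0\le k\le p$ and put $M=N-k\ge n$. Since $|a|\ge\eta_0$ on the unit circle, $\widehat r_k$ is a quadratic form in $\xi$ of rank at most $M$ and operator norm at most $\sigma^2/(\eta_0^2M)$. Apply \eqref{eq:HW} with $t=2\log(2M/\delta)$. The ratio $t/M$ decreases in $M$, so $|\widehat r_k-r_k|\le\Delta$ outside an event of probability $\delta^2/(2M^2)$. These probabilities sum to less than $\delta$, whatever the value of $p$.

On the remaining event, the Yule--Walker equations $r_k=\sum_j\theta_jr_{k-j}$ show that $\theta\in\mathcal P'$, and that $\|\mathbf R(\phi-\theta)\|_\infty\le4\Delta$ for every $\phi\in\mathcal P'$. By \eqref{eq:est} and \eqref{eq:GS}, $|\widetilde\theta_j-\theta_j|\le\min\{|\theta_j|,16\Delta/\sigma^2\}$. This is the claim when $\lambda_0\le1$. When $\lambda_0>1$, the bound $|\theta_j|$ suffices. \hfill$\blacksquare$

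\section{Proofs of Propositions \ref{prop:minimax} and \ref{prop:lasso}}

\subsection{Proof of Proposition \ref{prop:minimax}}

By \eqref{eq:est}, $\|\widehat\theta\|_1\le1$ always holds. The upper bound therefore follows from Corollary \ref{cor}, with the error bounded by $2$ on the exceptional event.

For the lower bound, note that the hypotheses give $p\le n^2$ and $s\le\sqrt n$. By Lemma 4.10 of \cite{Mas}, for $s\le n/4$ an $n$-element set has a family $\mathcal Z$ of $s$-element subsets with pairwise symmetric differences at least $s/2$ and $\log|\mathcal Z|\ge0.233\,s\log(n/s)$. We apply this to $\{p-n+1,\dots,p\}$ and obtain $\log|\mathcal Z|\ge(s\log p)/20$.

Let $\rho=c_1\sqrt{\log p/n}$ with $c_1\le1/2$. To each set in $\mathcal Z$ attach a vector $\theta$ with entries $\pm\rho$ on that set and zero elsewhere. Choose the signs so that $\vartheta(z)=\sum_j\theta_jz^j$ satisfies $\int|\vartheta|^4\le3s^2\rho^4$. This is possible because the bound holds on average over independent random signs. These vectors have $\|\theta\|_1\le1/2$, and their squared distances are at least $s\rho^2/2$.

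The law $P_\theta$ of the whole record is centered Gaussian with covariance $\mathcal T_N(f)$, where $f=|1-\vartheta|^{-2}\in[4/9,4]$. Since $y-1-\log y\le C(y-1)^2$ on this interval, the Kullback--Leibler divergence satisfies $\mathcal D_{\sf KL}(P_\theta\|P_0)\le C\|\mathcal T_N(f-1)\|_F^2$. We have $|f-1-2\re\vartheta|\le C|\vartheta|^2$, and $\|\mathcal T_N(g)\|_F^2\le N\int|g|^2$ for any $g$. Also $N-j<2n$ on the support of $\theta$. Hence
\[
\mathcal D_{\sf KL}(P_\theta\|P_0)\le C\sum_j(N-j)\theta_j^2+CN\int|\vartheta|^4\le C(ns\rho^2+ps^2\rho^4)\le Cc_1^2s\log p,
\]
where the last step uses $sp\log p\le n^2$.

By Fano's inequality, the average error probability of any test among these vectors is at least $1-(Cc_1^2s\log p+\log2)/\log|\mathcal Z|$. This is at least $1/2$ when $c_1$ is a small absolute constant and $n$ is large. Testing by the nearest vector to $\check\theta$ shows that the maximal risk of any $\check\theta$ is at least $s\rho^2/16$. \hfill$\blacksquare$

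\subsection{Proof of Proposition \ref{prop:lasso}}

Here $a(z)=1-z+\eta(3z+z^2-z^3)$. On the unit circle $|a|\ge\eta$ and $|a-(1-z)|\le5\eta$. Consequently $|1-z|\le6|a|$, and $c/\eta\le r_0\le\eta^{-2}$. So the spectral density of $x$ is at most $\eta^{-2}$, and that of the increments $\dot x_t=x_t-x_{t-1}$ is at most $36$, both with respect to normalized arc length.

Consider a Toeplitz matrix of size at most $n$ formed from a stationary Gaussian sequence with spectral density at most $A^2$. Its norm is $\mathcal O_P(A\sqrt{n\log n})$, because it embeds in a circulant matrix of size less than $2n$ whose eigenvalues are complex Gaussians of variance at most $2nA^2$. In particular,
\[
\|\widehat{\mathbf R}\|=\mathcal O_P(\sqrt n\log n).
\]

Let $v=e_1-2e_2+e_3$, so that $(\mathbf Zv)_t=\dot x_{t-1}-\dot x_{t-2}$. Then $v^\top\zeta$ is a normalized sum of martingale differences, with variance $\mathcal O(1/n)$. Summation by parts gives
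\[
n(\widehat{\mathbf R}v)_k=x_{n-k}\dot x_{n-1}-x_{1-k}\dot x_{-1}-\sum_{t=1}^{n-1}\dot x_{t+1-k}\dot x_{t-1}.
\]
As vectors in $k$, the first two terms have norm $\mathcal O_P(\sqrt{nr_0})=\mathcal O_P(n^{3/4})$. The last term is a Toeplitz matrix of increments applied to a vector of norm $\mathcal O_P(\sqrt n)$. Hence $\|\widehat{\mathbf R}v\|_2=\mathcal O_P(\sqrt{\log n})$.

Suppose that for some $\gamma$ and $B$ a solution has $\|h\|_2<n^{-2/5}$. For large $n$ its first three coordinates then have signs $+,-,+$. By the Karush--Kuhn--Tucker conditions, there is $\gamma'\ge0$ such that $\zeta-\widehat{\mathbf R}h\in\gamma'\,\partial\|\widehat\theta_{\ell_1}\|_1$. Therefore
\[
4\gamma'=v^\top(\zeta-\widehat{\mathbf R}h)\le|v^\top\zeta|+n^{-2/5}\|\widehat{\mathbf R}v\|_2,
\]
and
\begin{equation}\label{eq:contra}
\|\zeta\|_2\le\sqrt n\,\gamma'+\|\widehat{\mathbf R}\|\,\|h\|_2\le\sqrt n\,|v^\top\zeta|+n^{1/10}\|\widehat{\mathbf R}v\|_2+n^{-2/5}\|\widehat{\mathbf R}\| .
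\end{equation}
The right side does not involve $\gamma$ or $B$, and it is $\mathcal O_P(n^{1/10}\log n)$.

On the other hand, $\E\|\zeta\|_2^2=r_0\ge cn^{1/4}$, and $\|\zeta\|_2^2$ is a polynomial of degree four in the Gaussian data. The Carbery--Wright inequality \cite{CW} states that such a polynomial $F$ satisfies $\PP(|F|\le t\,\E|F|)\le Ct^{1/4}$. So $\|\zeta\|_2\ge n^{1/9}$ with probability tending to one. Hence \eqref{eq:contra} holds with probability tending to zero, which proves the claim. \hfill$\blacksquare$

\end{document}
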